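# On the breakdown of joint estimation in nonparametric regression models with ARMA errors of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression spline with $J$ coefficients and an ARMA$(p,q)$ error model can be fitted one after the other, or jointly by least squares. We ask how large the two components may be before the joint fit fails, and find that the answer depends on the product of their sizes. We assume i.i.d. covariates, causal and invertible ARMA errors with subexponential innovations, $n^{1/2+\delta}\le J\le n^{1-\delta}$, and working orders $q\le p\le Jn^{-\delta}$ with $p\to\infty$. When $qJ/n$ and $pJ^2/n^2$ converge and the error spectrum is smallest at frequency $0$ or $\pi$, a one-dimensional variational formula describes the global minimum of the criterion and the integrated squared error of its minimizer. For white noise errors and $p=q$, the joint estimator is consistent if and only if $\lim qJ/n\le 1/\pi$. For white noise errors and $q=0$, its error jumps from zero to more than $2.5$ times the noise variance as $\lim pJ^2/n^2$ crosses a constant close to $0.995$. For general ARMA spectra we give two-sided bounds. The sequential estimator is consistent throughout, and a bound on the gain of the fitted filter restores the consistency of the joint one.

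**Keywords** nonparametric model with correlated errors · joint least squares · phase transition · Remez inequality · splines

## 1 Introduction

Consider the model

$$Y_t=g_0(X_t)+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $g_0$ is unknown and $\{\epsilon_t\}$ is an autoregressive and moving average (ARMA) process independent of the covariates. The sequential approach estimates $g_0$ by ordinary least squares and then fits an ARMA model to the residuals (see, e.g., Shao and Yang 2017). Zheng et al. (2024) instead minimize a single sum of squared innovations over $J$ spline coefficients and $p+q$ ARMA coefficients. For fixed orders and $J$ of order at most $n^{1/5}$, they obtain a local minimizer that estimates $g_0$ at the optimal rate and the ARMA parameters with oracle efficiency.

In their data example, Zheng et al. compare fits through the minimized criterion. They also suggest choosing $J$, $p$ and $q$ by the Bayesian information criterion (BIC), leaving its validity open. Both uses presuppose that a small criterion indicates a good fit in every model considered. How large can the models be before this fails? A count of parameters suggests that $J+p+q=o(n)$ is enough.

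Earlier work on large models does not answer this question. Amemiya (1973) and Cheng et al. (2015) allow a growing error model, estimated from preliminary residuals. Nobari and Gibberd (2024) study an $\ell_1$-penalized version of generalized least squares. Atanasov et al. (2024) derive exact risks for ridge regression with many regressors and correlated noise, with the weighting of the observations specified in advance. We know of no earlier consistency threshold for the joint minimizer when both components grow.

We show that the count of parameters is misleading. Under the conditions of Section 3, the relevant quantities are $qJ/n$ and $pJ^2/n^2$. For white noise errors and an ARMA$(q,q)$ working model, the joint estimator of $g_0$ needs asymptotically $\pi q$ observations per spline coefficient. It can therefore be inconsistent with only $n^{1/2+\varepsilon}$ parameters, for any small $\varepsilon>0$, even when $g_0=0$. BIC does not prevent the failure.

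The two components cooperate in overfitting. By departing from $g_0$, the spline can remove a narrow band of frequencies from the residuals. A series with a spectral gap is highly predictable, and an ARMA filter of large order exploits the gap. The link between spectral gaps and prediction goes back to Rosenblatt (1957); see Babayan et al. (2021) for its formulation through logarithmic capacity. Our contribution is to determine the cost of creating the gap, and to show that no other use of the parameters does better. The sharp constants rely on the Remez inequality of Tikhonov and Yuditskii (2020), the Marchenko–Pastur law, and a universality theorem of Brailovskaya and van Handel (2024).

Section 2 defines the estimators, and Section 3 states the results. Section 4 evaluates the threshold in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Model setup and estimation method

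The errors satisfy $\phi_*(B)\epsilon_t=\theta_*(B)\zeta_t$, where $B$ is the backshift operator, $\phi_*$ and $\theta_*$ are fixed real polynomials with constant term one, and $E\zeta_t^2=\sigma^2>0$. Let $m$ be normalized arc length on the unit circle $\mathbb T$, and put

$$f(z)=\sigma^2\left|\frac{\theta_*(z)}{\phi_*(z)}\right|^2,\qquad f_{\min}=\min_{\mathbb T}f,\qquad f_e=\min\{f(1),f(-1)\}.$$

Let $\mathbf B(x)$ be the vector of $J$ normalized B-splines of a fixed order on $[0,1]$. The interior knots are simple and deterministic, and the ratio of the largest to the smallest spacing is bounded. The working model has polynomials $\phi(z)=1-\sum_{i\le p}\phi_iz^i$ and $\theta(z)=1+\sum_{j\le q}\theta_jz^j$. For $\xi=(\beta,\phi,\theta)$ define

$$e_t=Y_t-\beta^\top\mathbf B(X_t),\qquad \zeta_t(\xi)=e_t-\sum_{i=1}^p\phi_ie_{t-i}-\sum_{j=1}^q\theta_j\zeta_{t-j}(\xi),$$

with both sequences equal to zero for $t\le0$. The criterion of Zheng et al. (2024) is $\mathcal L_n(\xi)=\sum_{t=1}^n\zeta_t^2(\xi)$.

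Let $\Xi$ be the compact set on which $\|\beta\|_\infty\le n$ and neither $\phi$ nor $\theta$ vanishes in the open unit disc. A *joint estimator* is any $\hat\xi\in\Xi$ such that

$$\mathcal L_n(\hat\xi)\le\{1+o_p(1)\}\min_{\Xi}\mathcal L_n .$$

By continuity, this definition also covers near-minimizers over strictly causal and invertible models. The *sequential estimator* takes $\beta$ from ordinary least squares and then minimizes over $(\phi,\theta)$.

A filter can nearly annihilate constants, so we reset the level of each fitted curve to make its residuals sum to zero. The integrated squared error is thus

$$R(\xi)=\int\Big\{\beta^\top\mathbf B(x)+n^{-1}\sum_te_t-g_0(x)\Big\}^2dP_X(x),$$

where $P_X$ is the law of $X_t$. We write $\hat R=R(\hat\xi)$ and $\hat\sigma^2=\mathcal L_n(\hat\xi)/n$.

## 3 Asymptotic Properties

We use the following conditions.

(C1) $g_0$ is Lipschitz on $[0,1]$.

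(C2) $\phi_*$ and $\theta_*$ have no zeros in the closed unit disc.

(C3) The $\zeta_t$ are i.i.d. and independent of $\{X_t\}$, with $E\zeta_t=0$ and $E\exp(c|\zeta_t|)<\infty$ for some $c>0$.

(C4) The $X_t$ are i.i.d., with a density on $[0,1]$ bounded away from zero and infinity.

(C5) For some $\delta>0$, $n^{1/2+\delta}\le J\le n^{1-\delta}$ and $q\le p\le Jn^{-\delta}$. Moreover $p\to\infty$, and

$$qJ/n\to\tau_1\in[0,\infty),\qquad pJ^2/n^2\to\tau_2\in[0,\infty).$$

*Remark 1* Conditions (C1)–(C3) follow from those of Zheng et al. (2024), while (C4) is a special case of their mixing design. Condition (C5) describes larger models than theirs, so there is no conflict with their theorems. For $\tau>0$ and $J\sim n^a$, it holds with $p=q\sim\tau n^{1-a}$ when $1/2<a<1$, and with $q=0$, $p\sim\tau n^{2-2a}$ when $2/3<a<1$. It always implies $(J+p+q)\log n=o(n)$.

For $s\ge0$ and $\nu>0$, define

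$$\Lambda(y)=\pi\tau_1y+\frac{\pi^2}{4}\tau_2y^2,\qquad H(s;\nu)=\int\log(f+s)\,dm-\Lambda\Big(\frac{s}{s+\nu}\Big).$$

By Kolmogorov's formula, $H(0;\nu)=\log\sigma^2$. The first term of $H$ is the log innovation variance after white noise of variance $s$ is added to the errors. The second is the gain from a spectral gap that occupies $Js/(s+\nu)$ Fourier frequencies.

**Theorem 1** *Suppose Conditions (C1)–(C5) hold. Every joint estimator satisfies*

$$H(\hat R;f_{\min})-o_p(1)\le\log\hat\sigma^2\le\min_{s\ge0}H(s;f_e)+o_p(1).$$

*In particular, if $f_e=f_{\min}$, then $\log\hat\sigma^2\to_p\min_sH(s;f_{\min})$, and the distance from $\hat R$ to the set of minimizers of $H(\cdot\,;f_{\min})$ tends to zero in probability.*

The first corollary covers ARMA$(q,q)$ working models, for which $\tau_2=0$ automatically.

**Corollary 1** *Suppose Conditions (C1)–(C5) hold with $\tau_2=0$.*

*(i) If $\pi\tau_1\le f_{\min}\int f^{-1}dm$, then $\hat R\to_p0$ and $\hat\sigma^2\to_p\sigma^2$.*

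*(ii) If $\pi\tau_1>f_e\int f^{-1}dm$, there is $c>0$ such that $P(\hat R>c,\ \hat\sigma^2<\sigma^2-c)\to1$.*

*(iii) If in case (ii) $f_e=f_{\min}$, then $\hat R$ converges in probability to the unique positive root $s$ of*

$$\int\frac{(s+f_{\min})^2}{f+s}\,dm=\pi\tau_1f_{\min}.$$

For white noise errors this gives

$$\hat R\to_p\sigma^2(\pi\tau_1-1)_+,\qquad\text{and}\qquad \hat\sigma^2\to_p\sigma^2\pi\tau_1e^{1-\pi\tau_1}\ \text{ when }\pi\tau_1\ge1 .$$

Past the threshold, the criterion improves while the fitted curve deteriorates. For a purely autoregressive working model the transition is discontinuous.

**Corollary 2** *Suppose Conditions (C1)–(C5) hold, $q=0$, and the errors are white noise. Let*

$$\tau_*=\frac4{\pi^2}\min_{0<y<1}\frac{-\log(1-y)}{y^2}\approx0.995 .$$

*If $\tau_2<\tau_*$, then $\hat R\to_p0$. If $\tau_2>\tau_*$, then $\hat R\to_p\sigma^2y/(1-y)>2.5\sigma^2$, where $y$ is the larger root of $y(1-y)=2/(\pi^2\tau_2)$.*

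*Remark 2* Suppose that $n\log\mathcal L_n$ plus a penalty is minimized over a collection of submodels of $\Xi$ that includes $\Xi$ itself. The submodels may have lower orders or subsets of the knots. If the penalties are uniformly $o(n)$, the selected fit is a joint estimator in the sense of Section 2. By Remark 1, the conclusions above therefore apply to the fits selected by AIC and BIC.

The next theorem gives two ways to avoid the breakdown.

**Theorem 2** *Suppose Conditions (C1)–(C5) hold. Whatever the values of $\tau_1$ and $\tau_2$, we have $R(\xi)\to_p0$ and $\mathcal L_n(\xi)/n\to_p\sigma^2$ when $\xi$ is*

*(i) the sequential estimator, or*

*(ii) a minimizer of $\mathcal L_n$ over the points of $\Xi$ with $|\phi|\le n|\theta|$ on $\mathbb T$.*

## 4 Examples

Let the true errors be ARMA$(1,1)$, with $\phi_*(z)=1-az$ and $\theta_*(z)=1+bz$. Then $f$ is monotone in the cosine of the frequency, so $f_e=f_{\min}$. By Corollary 1, under (C1)–(C5) the joint estimator with an ARMA$(q,q)$ working model is consistent if and only if

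$$\tau_1\le\frac1\pi\cdot\frac{1+a^2+2ab}{1-b^2}\,\min\left\{\frac{(1+b)^2}{(1-a)^2},\frac{(1-b)^2}{(1+a)^2}\right\}.$$

Table 1 evaluates this bound. Its last two rows are the ARMA$(1,1)$ error models simulated by Zheng et al. (2024). The entries are limits computed from the formula, not simulation results.

**Table 1** Critical size of a joint fit with an ARMA$(q,q)$ working model.

| $(a,b)$ | critical $qJ/n$ | critical $n/J$ |
|---|---|---|
| $(0,0)$ | 0.318 | $3.14\,q$ |
| $(0.9,0)$ | 0.160 | $6.27\,q$ |
| $(0.2,-0.5)$ | 0.139 | $7.18\,q$ |
| $(0.6,0.3)$ | 0.115 | $8.68\,q$ |

Since $f_{\min}\int f^{-1}dm\le1$, white noise is the most favorable case among spectra with $f_e=f_{\min}$.

## 5 Concluding remarks

In the range (C5), joint fitting has a cost that sequential fitting does not have, and penalties based on the number of parameters do not account for it. A mild bound on the gain of the filter removes the inconsistency.

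Our results concern global minimizers and near-minimizers. They do not say whether a local search started at the sequential estimate reaches them. When $f_e>f_{\min}$, Corollary 1 only brackets the threshold. Dependent covariates, working models with $q>p$, and the exact Gaussian likelihood are not treated.

## Appendix

### A. The main results and proofs

The letters $c,C$ denote positive constants, and $\ell_n$ denotes a factor $C(\log n)^C$. All three may change from line to line. "W.h.p." means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm.

By (C1), (C4) and standard properties of B-splines (de Boor 1978), $E\{\beta^\top\mathbf B(X_t)\}^2\asymp\|\beta\|^2/J$, and some spline $g_*$ with bounded coefficients has $\|g_*-g_0\|_\infty\le C/J$. Let $\mathbf w(x)\in\mathbb R^{J-1}$ be an $L^2(P_X)$-orthonormal basis of the splines with mean zero. Then

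$$1+\|\mathbf w(x)\|^2=\mathbf B(x)^\top\{E\mathbf B(X_t)\mathbf B(X_t)^\top\}^{-1}\mathbf B(x)\asymp J$$

uniformly in $x$. Let $W$ have rows $\mathbf w_t^\top=\mathbf w(X_t)^\top$, and put $\mathbf r=(Y_t-g_*(X_t))_{t\le n}$.

Every spline is uniquely of the form $g_*+\mu+b^\top\mathbf w$. For a power series $h$, let $T(h)$ be the $n\times n$ lower triangular Toeplitz matrix of its coefficients. Then

$$e=\mathbf r-Wb-\mu\mathbf 1,\qquad\mathcal L_n(\xi)=\|T(\phi/\theta)e\|^2 .$$

On $\Xi$ we have $\|b\|\le Cn$ and, w.h.p., $\|e\|\le n^2$. The sample means of $\mathbf r$ and of the $\mathbf w_t$ are $o_p(1)$ in norm. Hence, uniformly in $\xi$,

$$R(\xi)^{1/2}=\|b\|+o_p(1)(1+\|b\|). \tag{2}$$

Put $\omega_j=e^{2\pi ij/n}$ and $\hat x_j=n^{-1/2}\sum_tx_t\omega_j^{t-1}$. Let $\mathcal F$ consist of the subsets of $\{1,\dots,n-1\}$ that are invariant under $j\mapsto n-j$ and are unions of at most $p+1$ intervals. Then $|\mathcal F|\le n^{Cp}$. For $F\in\mathcal F$, the projection $P_F$ onto the frequencies in $F$ is real, has diagonal entries $|F|/n$, and annihilates $\mathbf 1$. Finally, $\Sigma$ is the circulant matrix with eigenvalues $f(\omega_j)$.

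The lemmas used below are stated and proved in Appendix B.

**Proposition 1** *Suppose Conditions (C1)–(C5) hold and $\eta>0$. W.h.p., every $\xi\in\Xi$ satisfies*

$$\log\{\mathcal L_n(\xi)/n\}\ge H(\|b\|^2;f_{\min})-\eta .$$

*For those $\xi$ with $|\phi|\le n|\theta|$ on $\mathbb T$, the right side may be replaced by $\int\log(f+\|b\|^2)\,dm-\eta$.*

*Proof* We work on the events of Lemmas 4 and 6, and all error terms are uniform in $\xi$. Replacing $z$ by $\varrho z$ and letting $\varrho\uparrow1$, we may assume that $\phi$ and $\theta$ have no zeros in the closed disc. By the maximum principle, this replacement preserves the restriction in the second assertion.

Put $s=\|b\|^2$ and $L=\mathcal L_n(\xi)/n$, which is positive by Lemma 4(i). Define

$$v=\frac{1+s}{L}\left|\frac\phi\theta\right|^2,\qquad\tilde f=\frac{f+s}{1+s},\qquad F_t=\{1\le j<n:v(\omega_j)>t\}.$$

The set $\{v>t\}$ consists of at most $p$ arcs, so $F_t\in\mathcal F$. The function $\tilde f$ is Lipschitz and bounded away from zero and infinity, uniformly in $s$.

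Take $d_j$ and $u$ from Lemma 1, and set $\mathcal E(t)=\{n(1+s)\}^{-1}\sum_{j\in F_t}d_j^2$. This function is nonincreasing and $\int_0^\infty\mathcal E(t)\,dt\le1$, so $\mathcal E(t)\le1/t$. Lemmas 1 and 4, together with a Riemann sum error of order $p/n$, give

$$\mathcal E(t)\ge\int_{\{v>t\}}\tilde f\,dm-n^{-c}\qquad\text{for all }t>0. \tag{3}$$

Let $t_1=n^{c/2}$. Integrating (3) over $[0,t_1]$ yields $\int\min(v,t_1)\tilde f\,dm\le1+n^{-c/2}$. By Jensen's inequality,

$$\int\log\min(v,t_1)\,dm\le-\int\log\tilde f\,dm+o(1). \tag{4}$$

Evaluating (3) at $t_1$ also gives $m\{v>t_1\}\le Cn^{-c/2}$.

Let $t_2=n^4$. Since $s\le Cn^2$, we have $\sum_{j\in F_{t_2}}d_j^2\le1$, and hence $\|P_{F_{t_2}}(e+u)\|\le2$. Fix $\eta'>0$ and write $y=s/(s+f_{\min})$. Lemma 6 forces $|F_{t_2}|<(y+\eta')J$, so

$$m\{v>t_2\}\le(y+2\eta')J/n .$$

Apply Lemma 7 to a constant multiple of $\phi/\theta$. As $x\to0$, $\operatorname{arcosh}\sec x\sim x$ and $\log\sec x\sim x^2/2$. Therefore

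$$\int\log^+(v/t_2)\,dm\le\Lambda(y+2\eta')+o(1). \tag{5}$$

Pointwise,

$$\log v\le\log\min(v,t_1)+1\{v>t_1\}\log t_2+\log^+(v/t_2).$$

The middle term has integral $o(1)$, and $\int\log v\,dm=\log(1+s)-\log L$ by Jensen's formula. Thus (4) and (5) give

$$\log L\ge\int\log(f+s)\,dm-\Lambda(y+2\eta')-o(1).$$

Taking $\eta'$ small proves the first assertion, which implies $L\ge c$. If $|\phi|\le n|\theta|$, it follows that $v/t_2\le C$. The left side of (5) is then $O(J/n)$, which proves the second assertion. □

**Proposition 2** *Suppose Conditions (C1)–(C5) hold. For each $s\ge0$ and $\eta>0$, w.h.p.,*

$$\log\{\min_\Xi\mathcal L_n/n\}\le H(s;f_e)+\eta .$$

*Proof* Let $\alpha(z)$ be the prediction error polynomial of order $p_0$ for the spectral density $f+s$. It is real, has $\alpha(0)=1$, and has no zeros in the closed disc. By the Szegő–Kolmogorov theorem, we can fix $p_0$ so that

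$$\log\int|\alpha|^2(f+s)\,dm\le\int\log(f+s)\,dm+\eta/2. \tag{6}$$

If $s=0$ or $\tau_1=\tau_2=0$, take $b=0$, $\mu=0$, $\phi=\alpha$, $\theta=1$ and apply Lemma 4(iii).

Otherwise, put $y=s/(s+f_e)$ and $a=\pi yJ/n$. We assume $f_e=f(1)$. If $f_e=f(-1)$, replace $z$ by $-z$ in $\Omega$, $\theta$ and $D$ below.

*Step 1: the filter.* We use the classical Chebyshev high-pass design. Let $p'=p-p_0$ and $q'=\min(q,p')$, and let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. For $z=e^{i\lambda}$ with $|\lambda|\le\pi$, define

$$\Omega(z)=1+\frac1n\,\mathcal T_{q'}^2\Big(\frac{\sin(a/2)}{\sin(\lambda/2)}\Big)\,\mathcal T_{p'-q'}^2\Big(\frac{\cos(\lambda/2)}{\cos(a/2)}\Big),\qquad\Lambda_n=\int\log\Omega\,dm .$$

The function $|1-z|^{2q'}\Omega$ is a strictly positive cosine polynomial of degree at most $p'$. By the Fejér–Riesz theorem it equals $e^{\Lambda_n}|\phi_1|^2$, where $\phi_1$ is real, has degree at most $p'$, has no zeros in the closed disc, and satisfies $\phi_1(0)=1$. We take

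$$\phi=\alpha\phi_1,\qquad\theta=(1-z)^{q'}.$$

For $|\lambda|\ge a$ we have $1\le\Omega\le1+1/n$. For $|\lambda|<a$, the identity $\mathcal T_k(x)=\cosh(k\operatorname{arcosh}x)$ gives

$$\log\Omega=2q'\operatorname{arcosh}\frac{\sin(a/2)}{|\sin(\lambda/2)|}+\{1+o(1)\}(p'-q')\sqrt{a^2-\lambda^2}+O(\log n).$$

Since $\int_0^1\operatorname{arcosh}(1/x)\,dx=\pi/2$, we obtain

$$\Lambda_n=\{1+o(1)\}\{q'a+(p'-q')a^2/4\}+o(1)\to\Lambda(y).$$

Because $\tau_1+\tau_2>0$, the same expansion shows that $\Omega\to\infty$ uniformly on $|\lambda|\le\varrho a$ for each $\varrho<1$. Consequently

$$\int(1-1/\Omega)\,dm=\{1+o(1)\}\,a/\pi. \tag{7}$$

*Step 2: the directions that the filter amplifies.* Let $h=e^{-\Lambda_n/2}\theta/\phi_1=\sum_jh_jz^j$. This is an outer function with $|h|^2=1/\Omega\le1$ on $\mathbb T$. Hence $S=I-T(h)T(h)^\top$ satisfies $0\preceq S\prec I$, and

$$\mathcal L_n=e^{-\Lambda_n}x^\top(I-S)^{-1}x,\qquad x=T(\alpha)e. \tag{8}$$

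Split the stationary moving average with coefficients $h_j$ into the contributions of innovations at positive and nonpositive times. This gives $S=S_0+\Delta$, where $S_0$ is the symmetric Toeplitz matrix with symbol $1-1/\Omega$, $\Delta\succeq0$, and $\Delta_{tt}=\sum_{j\ge t}h_j^2$.

Take $t\ge2$ and $\varrho=1-1/t$. The function $-\log|h(\varrho z)|^2$ is the Poisson integral of $\log\Omega$. For $|\lambda|>a$, therefore,

$$1-|h(\varrho e^{i\lambda})|^2\le\min\Big\{1,\ \frac1n+\frac{C}{t(|\lambda|-a)^2}\Big\}.$$

It follows that $\int\{1-|h(\varrho z)|^2\}\,dm\le a/\pi+1/n+Ct^{-1/2}$. Subtracting (7) gives

$$(1-e^{-2})\Delta_{tt}\le\sum_jh_j^2(1-\varrho^{2j})\le Ct^{-1/2}+o(J/n),$$

uniformly in $t$. Since $\sqrt n=o(J)$,

$$\operatorname{tr}\Delta=o(J),\qquad\operatorname{tr}S=\{y+o(1)\}J,\qquad S_{tt}\le C(J/n+t^{-1/2}). \tag{9}$$

Let $\mathcal V$ be the span of the eigenvectors of $S$ with eigenvalue above $1-1/\log n$. Its dimension $K$ is at most $\{y+o(1)\}J$. Passing to subsequences, assume that $K/J\to y'\le y$.

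Let the columns of $V$ be an orthonormal basis of $T(\alpha)^\top\mathcal V$. Since $\|T(\alpha)^{-1}\|\le C$,

$$VV^\top\preceq C\,T(\alpha)^\top S\,T(\alpha). \tag{10}$$

As $T(\alpha)$ is banded, (9) and (10) show that $V$ satisfies the hypothesis of Lemma 5.

Let $D$ be the circulant matrix with symbol $1-z$. All but boundedly many columns of $T(\alpha)D$ are shifts of the coefficient sequence of $(1-z)\alpha(z)$. Thus

$$\|V^\top D\|_{HS}^2\le Cn\int|1-z|^2(1-1/\Omega)\,dm+C+C\operatorname{tr}\Delta=o(J). \tag{11}$$

*Step 3: the spline.* Put $A=V^\top W$, and choose

$$\mu=0,\qquad b=A^\top(AA^\top)^{-1}V^\top\mathbf r .$$

By Lemma 5, this is well defined w.h.p. We have $\|b\|=\|M\mathbf r\|$, where $M=(AA^\top)^{-1/2}V^\top$ has norm at most $CJ^{-1/2}$. The function $f$ is smooth and even in $\lambda$, so $\Sigma\preceq f_eI+CDD^\top$. Lemmas 2 and 5 and (11) give

$$\|b\|^2\le f_e\operatorname{tr}(AA^\top)^{-1}+o_p(1)\le\frac{f_ey}{1-y}+o_p(1)=s+o_p(1).$$

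In particular the spline coefficients are $O_p(\sqrt J)$, so the constructed point lies in $\Xi$ w.h.p.

By construction $V^\top e=0$, that is, $x\perp\mathcal V$. Hence

$$x^\top(I-S)^{-1}x\le\|x\|^2+(\log n)\|S^{1/2}x\|^2 .$$

By (9) and Lemma 3(ii), the last term is at most $\ell_nJ=o(n)$ w.h.p. Lemma 4(iii) and (8) now yield

$$\mathcal L_n/n\le e^{-\Lambda(y)}\int|\alpha|^2(f+s)\,dm+o_p(1),$$

and (6) completes the proof. □

*Proof of Theorem 1:* The function $H(\cdot\,;\nu)$ is uniformly continuous and tends to infinity. Proposition 2, applied at a minimizer of $H(\cdot\,;f_e)$, gives the upper bound. Proposition 1 then shows that $\|\hat b\|=O_p(1)$, so $\hat R=\|\hat b\|^2+o_p(1)$ by (2). This gives the lower bound. The last assertion follows from the two bounds. □

*Proof of Corollaries 1 and 2:* When $\tau_2=0$,

$$(s+\nu)^2\,\frac{\partial H}{\partial s}(s;\nu)=\int\frac{(s+\nu)^2}{f+s}\,dm-\pi\tau_1\nu .$$

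For $\nu=f_{\min}$ the integral increases strictly to infinity, so $H(\cdot\,;f_{\min})$ has a unique minimizer. In case (i) the minimizer is zero, and in case (iii) it is the stated root. In case (ii), $H(\cdot\,;f_e)$ has a negative derivative at zero, so its minimum is below $\log\sigma^2=H(0;f_{\min})$. Theorem 1 gives Corollary 1.

For Corollary 2, substitute $y=s/(s+\sigma^2)$ to obtain

$$H-\log\sigma^2=-\log(1-y)-\pi^2\tau_2y^2/4 .$$

For $\tau_2<\tau_*$ the unique minimizer is $y=0$. For $\tau_2>\tau_*$ the minimum is negative and is attained at the larger stationary point. That point increases with $\tau_2$, and at $\tau_*$ it satisfies $y/(1-y)\approx2.513$. □

*Proof of Theorem 2:* Ordinary least squares minimizes $\|P_F(\mathbf r-Wb)\|$ with $F=\{1,\dots,n-1\}$. Comparing with $b=0$ in Lemma 4(i) gives $\|b\|=o_p(1)$. Then $\mu=o_p(1)$, and the fit lies in $\Xi$ w.h.p. Taking $\theta=1$ and $\phi=\alpha$, with $\alpha$ from (6) for $s=0$, shows that the sequential criterion is at most $n\{\sigma^2+o_p(1)\}$. Proposition 1 gives the matching lower bound, and (2) proves (i).

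In (ii), the same filter with $b=0$ and $\mu=0$ is admissible and gives the same upper bound. The second assertion of Proposition 1 then forces $\|b\|=o_p(1)$ and gives the matching lower bound. □

### B. Preliminary lemmas

Conditions (C1)–(C5) are assumed throughout. We use Talagrand's convex concentration inequality in the following form (Ledoux 2001): a convex $L$-Lipschitz function of independent variables bounded by $K$ deviates from its mean by more than $x$ with probability at most $C\exp\{-cx^2/(KL)^2\}$. For symmetrization, contraction, decoupling, the matrix Bernstein inequality and Gaussian singular values, see Vershynin (2018).

The first lemma accounts for the zero initial values in the criterion.

**Lemma 1** *There is a deterministic set $\mathcal U\subset\mathbb R^n$ with $|\mathcal U|\le n^{Cp}$ and the following properties.*

*(i) For $u\in\mathcal U$, the sequences $\operatorname{Re}\hat u_j$ and $\operatorname{Im}\hat u_j$ consist of at most $Cp$ monotone stretches.*

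*(ii) If $\phi,\theta$ have no zeros in the closed disc and $\|e\|\le n^2$, there are $d_j\ge0$ and $u\in\mathcal U$ such that*

$$\|T(\phi/\theta)e\|^2=\sum_{j=0}^{n-1}\left|\frac{\phi(\omega_j)}{\theta(\omega_j)}\right|^2d_j^2,\qquad\Big(\sum_{j\in F}d_j^2\Big)^{1/2}\ge\|P_F(e+u)\|-1\quad(F\in\mathcal F).$$

*Proof* Let $x=T(\phi/\theta)e$, and identify vectors with polynomials of degree less than $n$. Then $\theta x-\phi e=z^nQ(z)$ for a real polynomial $Q$ of degree less than $p$. The stated identity follows from Parseval's formula, with

$$d_j=|\hat e_j+k_j|,\qquad k_j=n^{-1/2}Q(\omega_j)/\phi(\omega_j).$$

Clip the real and imaginary parts of $k_j$ to $[-n^2,n^2]$, and round them toward zero to multiples of $1/n$. Call the result $\hat u_j$. Conjugate symmetry is preserved, so $u$ is real. Clipping cannot increase $|\hat e_j+k_j|$, because $|\hat e_j|\le n^2$. Hence $d_j\ge|\hat e_j+\hat u_j|-2/n$, which proves (ii).

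On $\mathbb T$, the real and imaginary parts of $Q/\phi$ are ratios of trigonometric polynomials of degree at most $p$. Each is constant or has at most $4p$ critical points. Clipping and rounding are monotone maps, so (i) holds.

Finally, $u$ is determined by the signs of

$$\operatorname{Re}(Q\bar\phi)(\omega_j)-c\sqrt n\,|\phi(\omega_j)|^2,\qquad c\in n^{-1}\mathbb Z\cap[-n^2,n^2],$$

and of the corresponding expressions with imaginary parts. These are $O(n^4)$ quadratic polynomials in the $2p$ free coefficients of $Q$ and $\phi$. A family of $N\ge k$ quadratics in $k$ real variables has at most $(CN/k)^k$ sign patterns, zeros included (Warren 1968; Pollack and Roy 1993). This bounds $|\mathcal U|$. □

**Lemma 2** *Consider at most $n^{Cp}$ pairs $(M,\mathbf a)$ of a matrix and a vector, depending only on the covariates. W.h.p., all of them satisfy*

$$\Big|\,\|M\mathbf r+\mathbf a\|-\{\operatorname{tr}(M\Sigma M^\top)+\|\mathbf a\|^2\}^{1/2}\Big|\le\ell_n\sqrt p\,\|M\| .$$

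*Proof* Truncate $\zeta_1,\dots,\zeta_n$ at $\log^2n$, then recenter and rescale them to variance $\sigma^2$. Call the resulting vector $\zeta'$. Let $\Psi$ be the circulant matrix with symbol $\theta_*/\phi_*$. Then $\|\mathbf r-\Psi\zeta'\|=O_p(1)$, by (C3), the geometric decay of the coefficients of $\theta_*/\phi_*$, and $\sqrt n\|g_*-g_0\|_\infty\to0$.

Given the covariates, $Z=\|M\Psi\zeta'+\mathbf a\|$ is a convex, $C\|M\|$-Lipschitz function of $\zeta'$, and $EZ^2=\operatorname{tr}(M\Sigma M^\top)+\|\mathbf a\|^2$. Talagrand's inequality gives $|EZ-(EZ^2)^{1/2}|\le\ell_n\|M\|$. The same inequality and a union bound complete the proof. □

Let $\chi\in\mathbb R^n$ have i.i.d. symmetric coordinates with $|\chi_t|\le\sqrt J$ and $P(|\chi_t|>x)=\min(1,x^{-2})$ for $0<x<\sqrt J$. Then $E\chi_t^2=1+\log J$.

**Lemma 3** *(i) For every seminorm $N\le L\|\cdot\|$ on $\mathbb R^n$,*

$$E\sup_{\|b\|\le1}N(Wb)\le\ell_n\{EN(\chi)+L\sqrt J\}.$$

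*In particular, $E\|W\|\le\ell_n\sqrt n$.*

*(ii) If $M$ is deterministic, $\|M\|\le C$ and $\|M\|_{HS}^2\le CJ$, then w.h.p. $\|M(\mathbf r-Wb)\|\le\ell_n\sqrt J(1+\|b\|)$ for all $b$.*

*Proof* For $\|b\|\le1$, write $b^\top\mathbf w=\beta^\top(\mathbf B-E\mathbf B)$ with $\|\beta\|^2\le CJ$. Sort the coordinates of $\beta$ by decreasing magnitude, and let group $i$ contain the ranks in $[2^i,2^{i+1})$. This group lies in the convex hull of the set $\mathcal B_i$ of vectors with at most $2^i$ nonzero entries, each equal to $\pm C(J2^{-i})^{1/2}$. We have $\log|\mathcal B_i|\le C2^i\log n$.

For $\beta\in\mathcal B_i$, the function $\varphi=\beta^\top(\mathbf B-E\mathbf B)$ has mean zero, bounded variance, and $|\varphi|\le C(J2^{-i})^{1/2}$. By Chebyshev's inequality, $|\varphi(X_t)|$ is stochastically dominated by $C|\chi_t|$. Symmetrization and contraction give $EN((\varphi(X_t))_t)\le C\,EN(\chi)$. By Talagrand's inequality, the expected maximum over $\mathcal B_i$ is at most

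$$C\,EN(\chi)+CL(J2^{-i})^{1/2}(2^i\log n)^{1/2}.$$

Summing over the $O(\log n)$ groups proves (i). Part (ii) follows from (i) with $N(x)=\|Mx\|$, Markov's inequality and Lemma 2. □

The next lemma shows that, on the scale relevant here, every spline with mean zero acts like added white noise.

**Lemma 4** *For some $c>0$, w.h.p. the following hold for all $b$, $F\in\mathcal F$ and $u\in\mathcal U$, where $e=\mathbf r-Wb$ and $s=\|b\|^2$.*

*(i) $\big|\,\|P_Fe\|^2-\sum_{j\in F}\{f(\omega_j)+s\}\big|\le n^{1-c}(1+s)$.*

*(ii) $\|P_F(e+u)\|^2\ge\|P_Fe\|^2-n^{1-c}(1+s)$.*

*Moreover, for each fixed real polynomial $\alpha$, uniformly in $b$,*

*(iii) $n^{-1}\|T(\alpha)e\|^2=\int|\alpha|^2(f+s)\,dm+o_p(1)(1+s)$.*

*Proof* (i) By Lemmas 2 and 3, w.h.p. and uniformly in $F$,

$$\Big|\,\|P_F\mathbf r\|^2-\sum_{j\in F}f(\omega_j)\Big|+\|W^\top P_F\mathbf r\|\le\ell_n\sqrt{nJ}.$$

The matrix Bernstein inequality gives the same bound for $\|W^\top W-nI\|$. It remains to treat $W^\top P_F^\circ W$, where $P_F^\circ=P_F-(|F|/n)I$ has zero diagonal.

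Let $W'$ and $\chi'$ be independent copies of $W$ and $\chi$. We decouple and then apply Lemma 3(i) twice: first given $W'$, with $L=\|W'\|$, and then given $\chi$, with $L=\|\chi\|$. This yields

$$E\max_F\|W^\top P_F^\circ W\|\le4E\max_F\|W'^\top P_F^\circ W\|\le\ell_n\Big\{E\max_F|\chi'^\top P_F^\circ\chi|+\sqrt{nJ}\Big\}.$$

Now $\chi'^\top P_F\chi=\sum_{j\in F}Z_j$, where the variables $Z_j=\overline{\hat\chi'_j}\,\hat\chi_j$ are orthogonal and $E|Z_j|^2\le\ell_n$. Each $F$ is a disjoint union of at most $Cp\log n$ dyadic intervals. By the Cauchy–Schwarz inequality,

$$E\max_F\Big|\sum_{j\in F}Z_j\Big|^2\le Cp\log n\sum_{I\text{ dyadic}}E\Big|\sum_{j\in I}Z_j\Big|^2\le\ell_n\,pn .$$

Also $E|\chi'^\top\chi|\le\ell_n\sqrt n$. Since $p\le J$ and $\sqrt{nJ}\le n^{1-\delta/2}$, (i) follows.

(ii) Let $N(x)$ be the maximum of $|\mathbf a^\top x|$ over the unit vectors $\mathbf a=P_Fu/\|P_Fu\|$ with $P_Fu\ne0$. Then $\|P_F(e+u)\|^2\ge\|P_Fe\|^2-N(e)^2$, and $N(\mathbf r)\le\ell_n\sqrt p$ by Lemma 2. To bound $N(Wb)$, put

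$$N^*(x)=\max_I|I|^{-1/2}\Big|\sum_{j\in I}\hat x_j\Big|,$$

where $I$ ranges over intervals.

By Lemma 1(i), the real and imaginary parts of $\hat{\mathbf a}$ split into $Cp$ stretches that are monotone and of constant sign. On such a stretch, let $c_1\ge c_2\ge\cdots\ge0$ be the absolute values. Summation by parts bounds its contribution to $|\mathbf a^\top x|$ by

$$N^*(x)\sum_ic_i\,i^{-1/2}\le\ell_nN^*(x)\Big(\sum_ic_i^2\Big)^{1/2}.$$

Hence $N\le\ell_n\sqrt p\,N^*$.

Summing a geometric series shows that the coefficient of $\chi_t$ in $|I|^{-1/2}\sum_{j\in I}\hat\chi_j$ has squared modulus at most $1/\min(t,n+1-t)$. Hoeffding's inequality, applied given $(|\chi_t|)_t$, therefore yields $EN^*(\chi)\le\ell_n$. By Lemma 3(i), w.h.p. $N(Wb)\le\ell_n\sqrt J\|b\|$ for all $b$. This proves (ii).

(iii) Consider the circulant matrix with symbol $\alpha$, with frequency zero deleted. It differs from $T(\alpha)$ by a matrix of bounded rank and norm, whose effect is negligible by Lemma 3(ii). For the circulant matrix, integrate (i) over the level sets of $|\alpha|^2$. These belong to $\mathcal F$ for large $n$, since $p\to\infty$. □

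For $0\le y<1$, let $\mu_y$ be the Marchenko–Pastur law with ratio $y$, and put $\Phi_y(\lambda)=y\int(x+\lambda)^{-1}d\mu_y(x)$. Then $\Phi_y(\lambda)\uparrow y/(1-y)$ as $\lambda\downarrow0$ (Bai and Silverstein 2010).

**Lemma 5** *Let $V$ be a deterministic $n\times K$ matrix with orthonormal columns. Suppose $K/J\to y\in[0,1)$ and the rows of $V$ satisfy $\|\mathbf v_t\|^2\le C(J/n+t^{-1/2})$. Put $A=V^\top W$.*

*(i) For fixed $\lambda,\eta>0$ and large $n$, uniformly in $V$,*

$$P\big\{|\operatorname{tr}(AA^\top+\lambda JI)^{-1}-\Phi_y(\lambda)|>\eta\big\}\le e^{-cJ}.$$

*(ii) W.h.p. $AA^\top\succeq cJI$. Moreover $\operatorname{tr}(AA^\top)^{-1}\to_py/(1-y)$.*

*Proof* (i) We use Lindeberg replacement, as in Chatterjee (2006). Write $A=\sum_t\mathbf v_t\mathbf w_t^\top$ and $Z(A)=\operatorname{tr}(AA^\top/J+\lambda I)^{-1}$. Up to an additive constant,

$$Z(A)=\frac1{2\sqrt\lambda}\operatorname{Im}\operatorname{tr}\left\{J^{-1/2}\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}-i\sqrt\lambda\,I\right\}^{-1}.$$

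For $k\le3$, its $k$th derivative in the direction $\mathbf v\mathbf w^\top$ is therefore at most $C_\lambda(\|\mathbf v\|\|\mathbf w\|/\sqrt J)^k$ in absolute value.

Replacing the $\mathbf w_t$ one at a time by standard Gaussian vectors changes $EZ$ by at most $C\sum_t\|\mathbf v_t\|^3=o(J)$. After the replacement, $A$ has i.i.d. standard Gaussian entries. Thus $EZ/J\to\Phi_y(\lambda)$.

Changing one $X_t$ changes $Z$ by at most $C\|\mathbf v_t\|$, and $\sum_t\|\mathbf v_t\|^2=K\le J$. The bounded differences inequality proves (i).

(ii) Let $V_0$ and $W_0$ contain the first $n_0=\lfloor J^{1/4}\rfloor$ rows of $V$ and $W$. We have $\|\mathbf w_t\|^2\asymp J$ and $E(\mathbf w_s^\top\mathbf w_t)^2=J-1$ for $s\ne t$. Hence w.h.p. $cJI\preceq W_0W_0^\top\preceq CJI$. Condition on such a $W_0$.

The Gaussian matrix with the same conditional mean and covariance as $A$ is

$$\tilde A=V_0^\top W_0+\Gamma\mathbf G,\qquad\Gamma=(I-V_0^\top V_0)^{1/2},$$

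where $\mathbf G$ is a standard Gaussian $K\times(J-1)$ matrix. Since $y<1$, projecting onto $\ker W_0$ shows that w.h.p. $\|\tilde A^\top x\|\ge c\sqrt J\|\Gamma x\|$ for all $x$. Also, w.h.p.,

$$\|\tilde A^\top x\|\ge c\sqrt J\|V_0x\|-C\sqrt J\|\Gamma x\|\qquad\text{for all }x.$$

As $\|V_0x\|^2+\|\Gamma x\|^2=\|x\|^2$, the two bounds give $\tilde A\tilde A^\top\succeq cJI$.

We transfer this bound by the spectrum universality theorem of Brailovskaya and van Handel (2024, Section 2.2.1), which states the following. Let $\mathcal X$ be a deterministic symmetric $d\times d$ matrix plus a sum of independent centered symmetric matrices of norm at most $\bar R$. Put

$$\bar\sigma^2=\|E(\mathcal X-E\mathcal X)^2\|,\qquad\sigma_*^2=\sup_{\|v\|=\|w\|=1}E|\langle v,(\mathcal X-E\mathcal X)w\rangle|^2 .$$

With probability at least $1-de^{-x}$, the spectra of $\mathcal X$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance

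$$C\big(\sigma_*x^{1/2}+\bar R^{1/3}\bar\sigma^{2/3}x^{2/3}+\bar Rx\big).$$

Apply this with $x=2\log n$ to

$$\mathcal X=\begin{pmatrix}I_K&A/\sqrt J\\A^\top/\sqrt J&-I_{J-1}\end{pmatrix}.$$

Here $\bar\sigma\le1$, $\sigma_*\le CJ^{-1/2}$ and $\bar R\le C\max_{t>n_0}\|\mathbf v_t\|\le Cn^{-c}$, so the distance tends to zero. The smallest positive eigenvalue of $\mathcal X$ is $\{1+\lambda_{\min}(AA^\top)/J\}^{1/2}$. This proves the first assertion of (ii). The second follows from the first and (i) by letting $\lambda\downarrow0$. □

The following lemma gives the cost of a spectral gap.

**Lemma 6** *For each $\eta>0$, w.h.p. the following holds for all $b$, $u\in\mathcal U$ and $F\in\mathcal F$:*

$$|F|\ge\Big(\frac{\|b\|^2}{\|b\|^2+f_{\min}}+\eta\Big)J\quad\Longrightarrow\quad\|P_F(\mathbf r-Wb+u)\|\ge3 .$$

*Proof* Discretizing $\|b\|^2/(\|b\|^2+f_{\min})$ with mesh $\eta/4$ reduces the claim to finitely many cases of two types. In each, $y$ is fixed and $|F|\ge yJ$.

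In the first type, $y>1$ and $b$ is arbitrary. Let $M$ be the projection onto the orthogonal complement of the range of $P_FW$ within the range of $P_F$. Its rank is at least $(y-1)J$. By Lemma 2, uniformly in $F$ and $u$,

$$\|P_F(\mathbf r-Wb+u)\|\ge\|M(\mathbf r+u)\|\ge c\sqrt J .$$

In the second type, $0<y<1$ and $\|b\|^2\le s_0$, for a fixed $s_0<f_{\min}y/(1-y)$. Intersecting $F$ with a suitable interval $[k,n-k]$, we may assume $yJ\le|F|\le yJ+2$. Write $P_F=VV^\top$ with $V$ orthonormal, so that $\|\mathbf v_t\|^2=|F|/n$. Put $A=V^\top W$ and $x=V^\top(\mathbf r+u)$, and fix $\lambda>0$ with $f_{\min}\Phi_y(\lambda)>s_0$. Then

$$\frac{\|x-Ab\|^2}{\lambda J}+\|b\|^2\ge x^\top(AA^\top+\lambda JI)^{-1}x\ge f_{\min}\Phi_y(\lambda)-o_p(1).$$

The first inequality is the formula for the minimum of a ridge criterion. The second uses Lemma 2 with $M=(AA^\top+\lambda JI)^{-1/2}V^\top$, followed by Lemma 5(i). It is uniform in $F$ and $u$, because $n^{Cp}e^{-cJ}\to0$. Hence $\|x-Ab\|\ge c\sqrt J$ w.h.p. □

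The last lemma is deterministic and bounds the gain that any filter can draw from a gap.

**Lemma 7** *Let $\phi$ and $\theta$ be nonzero polynomials of degrees at most $p$ and $q\le p$, and let $\theta$ have no zeros in the closed disc. If $m\{|\phi/\theta|>1\}\le x<1$, then*

$$\int\log^+|\phi/\theta|^2\,dm\le2q\operatorname{arcosh}\sec\frac{\pi x}2+2(p-q)\log\sec\frac{\pi x}2 .$$

*Proof* Let $E$ be the set $\{z\in\mathbb T:|\phi/\theta|\le1\}$ with its isolated points removed. We may assume $E\ne\mathbb T$. Let $G$ be the Green function of the complement of $E$ in the Riemann sphere, extended by zero on $E$.

The function $\phi/\theta$ has at most $p$ poles, of which at most $q$ are finite. By the maximum principle,

$$\log^+|\phi(z)/\theta(z)|\le\sum_{i=1}^qG(z,z_i)+(p-q)G(z,\infty)$$

for some points $z_i$ outside the closed disc, possibly at infinity. By the mean value property, $\int G(z,z_i)\,dm(z)=G(0,z_i)$.

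Since $E\subset\mathbb T$, we have $G(0,\infty)=-\log\operatorname{cap}E$. Among subsets of the circle with a given length, an arc has the smallest capacity (Ransford 1995, Section 5.3). Thus $\operatorname{cap}E\ge\cos(\pi x/2)$, and $G(0,\infty)\le\log\sec(\pi x/2)$.

By the symmetry of $G$, the maximum principle outside the disc, and reflection in $\mathbb T$,

$$G(0,z_i)=G(z_i,0)\le\max_{\mathbb T}G(\cdot,0)=\max_{\mathbb T}G(\cdot,\infty).$$

Tikhonov and Yuditskii (2020, Theorem 1.2) prove that a polynomial of degree $k$ bounded by one on a subset of $\mathbb T$ of normalized measure at least $1-x$ is bounded by $\mathcal T_k(\sec(\pi x/2))$ on $\mathbb T$. Apply this to the Fekete polynomials $\Pi_k$ of $E$, normalized to have maximum modulus one on $E$. They satisfy $k^{-1}\log|\Pi_k|\to G(\cdot,\infty)$ off $E$ (Ransford 1995, Section 5.5). Hence $\max_{\mathbb T}G(\cdot,\infty)\le\operatorname{arcosh}\sec(\pi x/2)$, and the lemma follows. □
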